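# A sharp detection boundary for threshold regulation in presence of Gaussian measurement error

Claude

*Autonomous unpublished manuscript*

## Abstract

A series is regulated if it moves as a random walk on one side of a threshold and is pushed back on the other. We determine when regulation can be detected from $n$ noisy observations. The latent process is a diffusion with a monotone Lipschitz drift beyond a single threshold, started on the free side within $O(\sqrt n)$ of it. It is observed with two independent Gaussian errors, a white noise and a random walk, so that the null hypothesis is an IMA(1,1) model. Let $\rho$ be the latent share of the long-run variance and let $N\to\infty$ be an explicit effective sample size. We prove that the detection boundary is $\rho\log N=2\pi$, whatever the shape of the drift. Above it, an explicit test that uses no model parameter rejects with probability tending to one, given that the threshold is reached. Its size is controlled uniformly in $n$ and in the moving-average parameter. Below the boundary we derive the limiting likelihood ratio and the power envelope. No test is then consistent, and if the initial distance to the threshold is of exact order $\sqrt n$, no test has asymptotic power above its size.

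*Keywords:* Random walk hypothesis; Threshold diffusion; Measurement error; Power envelope; Phase transition; Purchasing power parity.

## 1 Introduction

Economic theory suggests that a real exchange rate may wander freely until it reaches a level at which arbitrage drives it back. Tests of a random walk against such threshold mechanisms have a long history in the debate on purchasing power parity (PPP); see Enders and Granger (1998), Caner and Hansen (2001) and Bec et al. (2004). Chan, Giannerini, Goracci and Tong (2020), henceforth CGGT, observed that measurement error turns the null hypothesis into an integrated moving-average model, IMA(1,1), and developed a supremum Lagrange multiplier test for it. Their power theory concerns contiguous alternatives. In their simulations with an IMA(1,1) regime, no test reaches a size-corrected power of 36% at $n=500$, and their empirical study concludes that a long record is needed. This leaves open how long it must be, and whether another test could do much better.

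The answer depends on the kind of error. White noise is not the only error compatible with an IMA(1,1) null. An error may also accumulate, as in a chain-linked index or in the non-traded component of a real exchange rate (Engel, 2000). Such an error cannot be seen under the null, because a sum of random walks is a random walk. We allow both kinds.

Let $\theta$ be the moving-average parameter, $\delta$ the typical depth of an excursion into the regulated regime, and $\rho$ the latent share of the long-run variance. Put $N=n\min(1-\theta,\delta^{-2})$. For the Gaussian threshold diffusion model of Section 2, we show that as $N\to\infty$ the problem has a sharp transition at
$$\rho\log N=2\pi .$$
White noise therefore costs at most a factor $1-\theta$ in sample size, while accumulating error costs a factor $\exp\{(2\pi+o(1))/\rho\}$ as $\rho\to0$. We construct a test that attains the boundary, and we compute the exact power envelope below it.

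Power envelopes for linear local-to-unity alternatives were obtained by Elliott et al. (1996) and Jansson (2008), and near a moving-average unit root by Wardak and Karmakar (2026). Nonlinear drifts and barriers have been studied for directly observed processes by Gao et al. (2009), Brutsche and Rohde (2022) and Van Werde and Sanders (2024). We know of no earlier detection boundary for regulation under measurement error.

The proofs draw on the theory of disordered pinning and directed polymers. Multilinear statistics were used there by Giacomin et al. (2010), and with growing degree by Berger and Lacoin (2018); see also Berger et al. (2025). Our proof of log-normality adapts the decomposition into scales and records of Caravenna et al. (2017). Their theorems do not apply here. In pinning models the expansion coefficients are explicit positive products. Regulation is a feedback from the shocks themselves, so its coefficients are signed products of operators, and these are further distorted by sampling and noise. Lemmas 1–3 provide the required control.

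Section 2 gives the model and Section 3 the test. Section 4 treats its size and Section 5 the detection boundary. The proofs are in the Supplement.

## 2 Threshold diffusion with measurement error

The latent process is a threshold diffusion (Su and Chan, 2015), the type of process that also appears in the local power analysis of CGGT:
$$dZ_s=b(Z_s)\,ds+dW_s,\qquad Z_0=r+z,\quad z\ge0. \tag{1}$$
Here $W$ is a standard Brownian motion and $r$ is the threshold. Regulation from above follows by a change of sign. Define the speed density and the depth by
$$m(x)=\exp\Big\{-2\int_x^\infty b(y)\,dy\Big\},\qquad \delta=\int_{-\infty}^r m(x)\,dx .$$
Under the alternative $H_1$ we assume the following.

- **C1:** $b$ is nonincreasing, vanishes on $(r,\infty)$, and is not almost everywhere zero.
- **C2:** $b$ is Lipschitz on $(-\infty,r]$ with constant $K/\delta^2$, where $K$ does not depend on $n$.

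The main example is the drift of a first-order threshold autoregression,
$$b(x)=\{\mu+\kappa(r-x)\}I(x\le r),\qquad \mu,\kappa\ge0,\quad \mu+\kappa>0. \tag{2}$$
For this drift $\delta=\int_0^\infty e^{-2\mu y-\kappa y^2}dy$. Hence $\delta^{-2}$ is of order $\mu^2+\kappa$, and C2 holds with $K=1$.

We observe
$$X_t=\sigma\big\{\sqrt\rho\,(Z_t-Z_0)+\sqrt{1-\rho}\,R_t+\omega\eta_t\big\},\qquad t=1,\dots,n, \tag{3}$$
where $0<\rho\le1$, $R$ is a standard Brownian motion, the $\eta_t$ are independent $N(0,1)$, and $W,R,\eta$ are independent. The null hypothesis $H_0$ is $b=0$. Under $H_0$, $X$ is IMA(1,1) with parameter $\theta\in[0,1)$ given by $\omega^2=\theta/(1-\theta)^2$, and its law does not involve $\rho$; see Section A. White measurement error alone, as in CGGT, is the case $\rho=1$.

Write $\mathrm P_0,\mathrm P_1$ for the laws of the sample under the two hypotheses, and $\|\cdot\|_{TV}\le1$ for total variation distance. A sequence of tests is *consistent* if its size tends to 0 and its power to 1. Set
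$$\tau=\max\{(1-\theta)^{-1},\delta^2\},\qquad N=n/\tau .$$
All parameters may vary with $n$, subject where stated to

- **C3:** $N\to\infty$, $\ z/\sqrt n\to a\in[0,\infty)$, and $\rho\log N/(2\pi)\to c\in[0,\infty]$.

## 3 A higher-order test for threshold regulation

We begin with a heuristic. For Brownian motion reflected at its starting point, the increments at times $s$ and $s+g$ have product moment density
$$\frac1{2\pi\sqrt{sg}}\cdot\frac{g-s}{g+s}.$$
The pattern persists at higher orders. Each gap $g$ between increments contributes $(2\pi g)^{-1/2}$, and each pair of well-separated neighbouring gaps contributes a sign. Since $\int dg/(2\pi g)\approx(\log N)/(2\pi)$, every additional factor multiplies the squared signal-to-noise ratio by about $\rho\log N/(2\pi)$. If this exceeds one, a statistic of high degree should reveal the regulation.

For a block length $h\in\{1,2,4,\dots\}$ let $J=\lfloor n/h\rfloor$. Following the pre-averaging idea of Jacod et al. (2009), put
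$$\bar X_j=\frac1h\sum_{i=1}^hX_{jh+i},\qquad Y_j=h^{-1/2}(\bar X_{j+1}-\bar X_j),\quad 0\le j\le J-2 .$$
Let
$$\lambda=\log J,\qquad k=\lceil\lambda^{1/2}\rceil,\qquad A=\lceil\exp(\lambda^{3/4})\rceil,\qquad \ell=\lfloor J/A\rfloor .$$
Let $\mathcal G$ be the set of integer vectors $\mathbf g\in[A,\ell/A]^k$ with $g_{i+1}/g_i\notin(1/A,A)$ for all $i<k$. Define
$$w(\mathbf g)=\prod_{i=1}^kg_i^{-1/2}\prod_{i=1}^{k-1}\operatorname{sign}(g_{i+1}-g_i),$$
$$T_h=\sum_{j=0}^{(A-1)\ell-1}\ \sum_{\mathbf g\in\mathcal G}w(\mathbf g)\,Y_jY_{j+g_1}\cdots Y_{j+g_1+\dots+g_k}. \tag{4}$$
Finally, let $\hat\gamma_i=(J-2)^{-1}\sum_{j=0}^{J-3}Y_jY_{j+i}$ and $\hat v=\hat\gamma_0+2|\hat\gamma_1|$. The test rejects $H_0$ if
$$T_h^2>J\lambda^{k+2}\,\hat v^{\,k+1}\quad\text{for some $h$ with }J\ge J_0. \tag{5}$$
The constant $J_0$ sets the level. It is always taken so large that $A\ge\max(4,2k)$ and $\ell\ge2$ whenever $J\ge J_0$.

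The test uses none of $b,r,z,\rho,\theta,\sigma$. It is invariant under changes of location, scale and sign.

## 4 Size under the null hypothesis

Normality is not needed for size control.

**Theorem 1.** *Let $X_t=x_0+\sum_{s=1}^t\xi_s+\xi_t'$, where the pairs $(\xi_t,\xi_t')$ are independent, identically distributed and centred. Suppose that every linear combination $\xi$ of $\xi_1$ and $\xi_1'$ satisfies $E\xi^4\le K_4(E\xi^2)^2$. Then, for every $n$, test (5) rejects with probability at most $C/\log J_0$, where $C$ depends only on $K_4$.*

**Remark 1.** This covers $H_0$. Taking $\xi_t=(1-\theta)\varepsilon_t$ and $\xi_t'=\theta\varepsilon_t$, it also covers the null model of CGGT whenever the innovations have a fourth moment. The bound does not deteriorate as $\theta\to1$, where many unit-root tests are severely oversized.

## 5 Power and the detection boundary

Let $\mathcal C_n$ be the event that $Z$ reaches $r$ by time $n$. Its probability is $2\Phi(-z/\sqrt n)$, where $\Phi$ is the standard normal distribution function. Off $\mathcal C_n$ the same shocks produce the same data under both hypotheses. Hence the power of a test can exceed its size by at most $\Pr(\mathcal C_n)$. Above the boundary this bound is attained.

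**Theorem 2.** *Assume C1–C3 with $c>1$, and let $J_0=o(N)$; for instance, $J_0$ may be fixed. Under $H_1$, the probability that $\mathcal C_n$ occurs and (5) does not reject tends to zero. Consequently,*
$$\|\mathrm P_1-\mathrm P_0\|_{TV}\to2\Phi(-a).$$

The next result applies to all tests, including those that know every parameter.

**Theorem 3.** *Assume C1–C3 with $c<1$, and suppose that $\log_+(z^2/\tau)/\log N\to\zeta\in[0,1]$. Under $H_0$,*
$$\log\frac{d\mathrm P_1}{d\mathrm P_0}\ \rightsquigarrow\ N(-\mathcal I/2,\ \mathcal I),\qquad \mathcal I=\log\frac{1-\zeta c}{1-c}.$$
*The most powerful level-$\alpha$ test therefore has limiting power $\Phi\{\sqrt{\mathcal I}+\Phi^{-1}(\alpha)\}$. If $a>0$, then $\zeta=1$ and $\|\mathrm P_1-\mathrm P_0\|_{TV}\to0$.*

**Remark 2.** CGGT place the threshold on the scale $\sqrt n$. For $a>0$ the transition is all-or-nothing: the limiting distance jumps from $0$ to its largest possible value as $c$ crosses 1. The drift enters the boundary only through $\delta$.

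**Corollary 1.** *Assume C1 and C2, and let $n\to\infty$.*

*(i) If C3 holds and the limit $\zeta$ exists with $\zeta<1$, a consistent test exists if and only if $c\ge1$.*

*(ii) If $\rho$ is bounded away from zero and $z=o(\sqrt n)$, a consistent test exists if and only if $N\to\infty$.*

### 5.1 A threshold autoregressive drift

Consider drift (2). With white measurement error alone and $z=o(\sqrt n)$, consistent detection is possible exactly when
$$n(1-\theta)\to\infty\quad\text{and}\quad n(\mu^2+\kappa)\to\infty .$$

Now fix $\mu,\kappa,\theta,z$ and let $\rho\log n\to2\pi c$, so that $\zeta=0$. The best limiting power is
$$\Phi\big[\{-\log(1-c)\}^{1/2}+\Phi^{-1}(\alpha)\big]\quad\text{for }c<1,$$
and it is one for $c\ge1$. It does not depend on $\mu$, $\kappa$ or $\theta$.

As a rough illustration, the daily exchange rates of CGGT have $n=5120$, for which $2\pi/\log n\approx0.74$. For $\rho=1/4$, $e^{2\pi/\rho}\approx8\times10^{10}$. These figures ignore lower-order terms in the exponent, which may be substantial.

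## 6 Conclusion

In the Gaussian model (1)–(3), the detectability of regulation is governed by $\rho\log N$, with critical value $2\pi$. When an index has a dominant accumulating error, failure to reject a unit root says little about one-sided regulation, however strong that regulation is.

The results have three limitations. They concern a sampled diffusion with one regulated side, and do not cover stationary two-sided bands. The tuning of (5) is chosen for the proofs, and no claim is made about its power at realistic sample sizes. The critical case $c=\zeta=1$ remains open.

---

# Supplement

## A Random walk plus measurement error

Under $H_0$, the differences $X_t-X_{t-1}$, $t\ge2$, have spectrum
$$\sigma^2\{1+\omega^2|1-e^{ix}|^2\}=\sigma^2(1-\theta)^{-2}|1-\theta e^{ix}|^2,$$
so $X$ is IMA(1,1). Conversely, suppose a random walk with step variance $\rho\sigma^2$ is observed with an independent Gaussian error having centred stationary differences, and that the differences of the sum have this spectrum. The differenced error then has spectrum $\sigma^2\{1-\rho+\omega^2|1-e^{ix}|^2\}$, which forces $\rho\le1$. Thus, up to its initial value, every such error has the form in (3).

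## B Proofs

We take $r=0$ and $\sigma=1$. Constants $C$ may depend on $K$. Replacing $Z_s$ by $h^{-1/2}Z_{hs}$ preserves C1 and C2 and replaces $\delta^2$ by $\delta^2/h$.

We use standard facts on Wick powers and Wiener chaos. In particular, $\|Q\|_4\le3^{q/2}\|Q\|_2$ for a Gaussian polynomial or multiple integral $Q$ of degree at most $q$ (Janson, 1997, Theorem 5.10).

### B.1 Three lemmas

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(m\,dx)$, and let $\mathbb H=\{f:\|f\|+\|f'\|<\infty\}$. Put
$$[f]=(\|f\|\,\|f'\|)^{1/2},\qquad \langle f,g\rangle_b=\int fg\,b\,m\,dx,\qquad Df=f'+bf .$$
The transition semigroup $P_t=e^{-t\mathcal A}$ of $Z$ is self-adjoint, with $\langle f,\mathcal Af\rangle=\|f'\|^2/2$ and kernel $p_t$ relative to $m\,dx$. The spectral theorem gives
$$\|(P_tf)'\|\le\|f'\|,\qquad \|(P_{t/2}f)'\|\le t^{-1/2}\|f\|,\qquad [P_{t/2}f]\le t^{-1/4}\|f\|. \tag{6}$$

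The following relations are proved for smooth compactly supported functions and extend to $\mathbb H$ by density. Since $m'=2bm$, we have $\|1\|_b^2=1/2$ and
$$\langle f,Dg\rangle=\langle f,g\rangle_b+\langle f,g'\rangle=-\langle f,g\rangle_b-\langle f',g\rangle . \tag{7}$$
Taking $f=g$ gives the first bound below, and the better of the two forms in (7) gives the second:
$$\|f\|_b\le[f],\qquad |\langle f,Dg\rangle|\le2[f][g]. \tag{8}$$
Since $m=1$ on $[0,\infty)$,
$$|f(x)|\le\sqrt2\,[f],\qquad |f(x)-f(0)|\le\sqrt x\,\|f'\|\qquad(x\ge0). \tag{9}$$

Monotonicity of $b$ gives $m(x-y)\le m(x)m(-y)$ for $x\le0\le y$, so $\int_{-\infty}^xm\le\delta m(x)$. With $\tilde f=f-f(0)$, two integrations by parts on $(-\infty,0)$ yield
$$\int_{-\infty}^0\tilde f^2m\le4\delta^2\|f'\|^2,\qquad \|\tilde f\|_b^2=-\int_{-\infty}^0\tilde ff'm\le2\delta\|f'\|^2. \tag{10}$$
Monotonicity also gives $b(0)\le1/(2\delta)$. Integration by parts, C2 and (10) then give
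$$\|Df\|^2+\|bf\|^2=\|f'\|^2+\int f^2m\,|db|\le C\{\|f'\|^2+f(0)^2/\delta\}. \tag{11}$$
The same computation with $f=1$ shows that $\|b\|^2\le C/\delta$.

Define
$$e_t=p_{t/2}(0,\cdot),\qquad u(t)=\|e_t\|^2/2,\qquad B(s,t)=P_{s/2}DP_{t/2}.$$
By (7), $B(t,s)=-B(s,t)^*$. Put $\beta(s,t)=(st)^{1/4}\|B(s,t)\|$ and $\beta(s,\infty)=s^{1/4}\|P_{s/2}b\|$.

**Lemma 1.**

*(a) For $0<s<\infty$ and $0<t\le\infty$, we have $\beta(s,t)\le2$ and*
$$\beta(s,t)\le C\Big\{\Big(\frac{s\wedge t}{s\vee t}\Big)^{1/4}+\Big(\frac s{\delta^2}\Big)^{1/4}\Big\}.$$

*(b) For $s\le t$,*
$$\|B(s,t)-\tfrac12e_s\langle e_t,\cdot\rangle\|\le C(st)^{-1/4}\{(s/t)^{1/4}+(\delta^2/s)^{1/4}\},\qquad \|P_{s/2}b-\tfrac12e_s\|\le(\delta/s)^{1/2}.$$

*(c) As $t/\delta^2\to\infty$, $\sqrt{2\pi t}\,u(t)\to1$ uniformly in $b$.*

*Proof.* Let $F=P_{s/2}f$ and $G=P_{t/2}g$, with $\|f\|=\|g\|=1$. Then $\langle f,B(s,t)g\rangle=\langle F,DG\rangle$, $\langle f,P_{s/2}b\rangle=\langle F,1\rangle_b$ and $\langle f,e_s\rangle=F(0)$.

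The bound $\beta\le2$ follows from (6) and (8). By (9) and (11), $\|DG\|\le C(t^{-1/2}+\delta^{-1/2}t^{-1/4})$. This proves the second bound in (a) for $s\le t<\infty$. The other cases follow by symmetry and from $\|P_{s/2}b\|\le\|b\|$.

For (b), write
$$\langle F,DG\rangle-\tfrac12F(0)G(0)=\langle F,G'\rangle+\langle\tilde F,G\rangle_b+F(0)\langle1,\tilde G\rangle_b,\qquad \langle F,1\rangle_b-\tfrac12F(0)=\langle\tilde F,1\rangle_b,$$
and apply (6) and (8)–(10).

For (c), rescale so that $t=1$ and $\delta\to0$. For $y>0$,
$$\Big\{\int_0^\infty e^{-ys}p_s(0,0)\,ds\Big\}^{-1}=\inf_{f(0)=1}\{y\|f\|^2+\tfrac12\|f'\|^2\}.$$
The positive half-line contributes $\sqrt{y/2}$ to the infimum, and the negative half-line between $0$ and $y\delta$. The Laplace transform thus converges to that of $\sqrt{2/(\pi s)}$. Since $p_s(0,0)=2u(s)$ is nonincreasing, the continuity theorem gives $u(1)\to(2\pi)^{-1/2}$. ∎

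We record a consequence. Let $K_1$ be large, and suppose that $g_i\ge K_1\delta^2$ and $g_{i+1}/g_i\notin(1/K_1,K_1)$ for all $i$. Suppose also that $\|e-e_{g_1}\|\le CK_1^{-1/4}\|e_{g_1}\|$. Then
$$\langle e,B(g_1,g_2)\cdots B(g_{k-1},g_k)P_{g_k/2}b\rangle=(1+\vartheta)\prod_{i=1}^ku(g_i)\prod_{i=1}^{k-1}\operatorname{sign}(g_{i+1}-g_i), \tag{12}$$
with $|\vartheta|\le(1+CK_1^{-1/4})^{k+1}-1$. Indeed, each of the $k+1$ factors differs from its main term by a relative error $CK_1^{-1/4}$ in norm, and the norms of the main terms multiply to $\prod u(g_i)$.

Let $\varphi_t$ be the density of $Z_t$ relative to $m\,dx$. We allow any initial law with finite moments. If $Z_0\ge0$, then (6) and (9) give
$$\|\varphi_{t/2}\|\le\sqrt2\,t^{-1/4},\qquad[\varphi_t]^2\le2/t,\qquad\|\varphi_{t/2}-e_t\|\le t^{-1/2}E\sqrt{Z_0}. \tag{13}$$
For $0=t_0<t_1<\dots<t_k$ and $g_i=t_i-t_{i-1}$, define
$$f_k(t_1,\dots,t_k)=E\{(P_{g_1}DP_{g_2}\cdots DP_{g_k}b)(Z_0)\}=\langle\varphi_{g_1/2},B(g_1,g_2)\cdots B(g_{k-1},g_k)P_{g_k/2}b\rangle,$$
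and extend $f_k$ by symmetry.

Let the $\chi_j$ be bounded functions with compact support. Consider a finite vector $U$ with entries $U_j=\sqrt\rho\int\chi_j\,dZ+\xi_j$, where $\xi$ is centred Gaussian and independent of $Z$. Let $\Sigma$, assumed nonsingular, be its covariance under $H_0$.

For a symmetric kernel $f$ put $\bar f(j_1,\dots,j_k)=\int f\prod_i\chi_{j_i}(t_i)\,dt$. Let $\Lambda_k[f]$ be the element of the $k$th null chaos of $U$ determined by
$$E_0\{\Lambda_k[f]\,{:}(y^\top U)^k{:}\}=\rho^{k/2}\,\bar f\cdot y^{\otimes k}\quad\text{for all }y.$$
Then
$$E_0\Lambda_k[f]^2=\frac{\rho^k}{k!}\,\bar f\cdot(\Sigma^{-1})^{\otimes k}\bar f. \tag{14}$$

**Lemma 2.** *The iterated integral $\int_{t_1<\dots<t_k}\prod_i\chi_i(t_i)\,dZ_{t_i}$ has mean $\int_{t_1<\dots<t_k}f_k\prod_i\chi_i(t_i)\,dt$. Moreover, for every polynomial $Q$ in $U$,*
$$E_1Q=E_0Q+\sum_{k\ge1}E_0(Q\Lambda_k[f_k]).$$

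*Proof.* Let $\phi$ have polynomial growth. Since $b$ has linear growth, $Z$ has all moments. The martingale $P_{t-s}\phi(Z_s)$ has differential $(P_{t-s}\phi)'(Z_s)\,dW_s$.

Two solutions of (1) driven by the same $W$ never move apart, so $|(P_s\psi)'|\le P_s|\psi'|$. This yields the standard gradient bound
$$t\,|(P_t\phi)'|^2\le\int_0^tP_s|(P_{t-s}\phi)'|^2ds\le P_t\phi^2 .$$
Hence $DP_t\phi$ again has polynomial growth. If $I_k(t)$ is the iterated integral up to time $t$, the product rule gives
$$E\{I_k(t)\phi(Z_t)\}=\int_0^t\chi_k(s)\,E\{I_{k-1}(s)(DP_{t-s}\phi)(Z_s)\}\,ds .$$
Iterating from $\phi=1$ proves the first claim.

For the second it suffices to take $Q={:}(y^\top U)^k{:}$, since Wick powers span the polynomials. Put $\chi=\sum y_j\chi_j$. Averaging over $\xi$ leaves $\rho^{k/2}$ times the $k$th Hermite polynomial of $\int\chi\,dZ$ with variance parameter $\int\chi^2$. By Itô's formula, that polynomial is $k!$ times the iterated integral with all integrands equal to $\chi$. Thus $E_1Q=\rho^{k/2}\bar f_k\cdot y^{\otimes k}$. ∎

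For a kernel $f$ on $[0,n]^k$, extended by zero, and for $h\le n$, define
$$\mathcal E_h(f)=\frac1{k!\,h^k}\sum_Q\Big(\int_Q|f|\Big)^2,\qquad \tau_h=\max(h,\delta^2),$$
where $Q$ runs over the cubes of the grid $h\mathbb Z^k$.

**Lemma 3.** *For $\epsilon\in(0,1)$ there is a constant $C_\epsilon$ such that the following hold with*
$$\mathcal L=\frac{1+\epsilon}{2\pi}\log_+\frac n{\tau_h}+C_\epsilon .$$

*(a) If $Z_0\ge0$, then $\mathcal E_h(f_k)\le C\mathcal L^k$.*

*(b) If $[\varphi_t]^2\le C_0/(t+t_*)$ with $t_*\ge h$, then $\mathcal E_h(f_k)\le CC_0\log(1+n/t_*)\,\mathcal L^{k-1}$.*

*(c) Let $\mathcal D_i$ be a union of $q_i\ge1$ intervals, and put $|\mathcal D_i|=\int_{\mathcal D_i\cap[\tau_h,n]}dg/g$. In case (a), the cubes that meet $\{g_i\in\mathcal D_i\text{ for all }i\}$ contribute at most $\prod_iC(q_i+|\mathcal D_i|)$. In case (b) the same holds with an extra factor $C_0$, and with $t_*$ in place of $\tau_h$ in $|\mathcal D_1|$.*

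*Proof.* Rescale so that $h=1$, and put $g_{k+1}=\infty$. In case (a), (13) gives
$$|f_k|\le\sqrt2\prod_{i=1}^kg_i^{-1/2}\beta(g_i,g_{i+1}).$$
In case (b), (6) and (8) give the same bound with the factor $i=1$ replaced by $\sqrt2\,[\varphi_{g_1}]$.

Code a cube by $d_i=\lfloor t_i\rfloor-\lfloor t_{i-1}\rfloor$, so that $|g_i-d_i|<1$. Let $\nu_j$ be the number of points in $[j,j+1)$. Each code belongs to $k!/\prod\nu_j!$ cubes. Together these contribute $\prod\nu_j!$ times the squared integral of $|f_k|$ over the ordered configurations with that code.

Call a point *close* if $d_i\le1$. For the other points use $g_i\ge d_i-1$. For a close point use $g_i\ge t_i-\max(t_{i-1},\lfloor t_i\rfloor)$. An occupied block with no close point holds a single point, and its integral is 1. Any other block with $\nu$ points has at least $\nu/2$ close points, and its integral is at most the Dirichlet integral $\pi^{\nu/2}/\Gamma(1+\nu/2)$. Moreover,
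$$\nu!\,\pi^\nu/\Gamma(1+\nu/2)^2\le(2\pi)^\nu .$$

Set $y(0)=y(1)=4\pi^2$ and $y(d)=1/(d-1)$ for $d\ge2$. Let $\bar\beta(d,d')$ be the supremum of $\beta(s,t)$ over $|s-d|<1$ and $|t-d'|<1$. With $d_{k+1}=\infty$, we obtain in case (a)
$$\mathcal E_1(f_k)\le2\sum_{0\le d_1,\dots,d_k\le n}\ \prod_{i=1}^ky(d_i)\bar\beta(d_i,d_{i+1})^2. \tag{15}$$
In case (b) the factor $i=1$ becomes $2C_0/(d_1+t_*)$, whose sum is at most $CC_0\log(1+n/t_*)$.

By Lemma 1(b,c) we can choose $K_1=K_1(\epsilon)\ge2$ such that
$$y(d)\bar\beta(d,d')^2\le\frac{1+\epsilon}{2\pi d}\quad\text{if }K_1\tau_1\le d,d'<\infty\text{ and }d/d'\notin[1/K_1,K_1].$$
For every $d'$, the sum of $y(d)\bar\beta(d,d')^2$ satisfies three further bounds.

- Over $d<K_1\tau_1$ it is at most $C_\epsilon$. This is trivial if $\tau_1=1$, and follows from the second bound of Lemma 1(a) if $\tau_1=\delta^2$.
- Over $d\ge K_1\tau_1$ with $d/d'\in[1/K_1,K_1]$ it is at most $C_\epsilon$.
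- Over $K_1\tau_1\le d\le n$ it is at most $8\log_+(n/\tau_1)$, because $\bar\beta\le2$.

Let $\varpi(d)=1$ for $K_1\tau_1\le d<\infty$, and $\varpi(d)=16\pi$ otherwise. The preceding bounds give
$$\sum_{d\le n}\varpi(d)y(d)\bar\beta(d,d')^2\le\mathcal L\,\varpi(d').$$
Summing (15) successively over $d_1,d_2,\dots$ proves (a) and (b).

For (c), restrict $d_i$ to lie within distance 1 of $\mathcal D_i$. The terms $d_i<2\tau_1$ sum to at most $C$, as in the first bound above, and each other term is at most $8/d_i$. In case (b), split the sum over $d_1$ at $2t_*$ instead. ∎

### B.2 Proof of Theorem 1

Fix $h$. The variable $Y_j$ is a linear function of the shocks in $(jh,(j+2)h]$. Hence $(Y_j)$ is centred, stationary and 1-dependent, with kurtosis at most $\max(3,K_4)$. Let $\gamma_i$ be its autocovariances. Its covariance matrix has norm at most $v=\gamma_0+2|\gamma_1|$. We may assume $v>0$, since otherwise $T_h=0$.

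Consider the product of two monomials in (4). All gaps are at least 4, so each factor of one monomial shares shocks with at most one factor of the other. The resulting pairs and singletons are mutually independent. The expectation is therefore $\prod_i\gamma_{|j_i-j_i'|}$, where $j_i$ and $j_i'$ are the ordered indices of the two monomials. Consequently,
$$ET_h^2\le v^{k+1}J\sum_{\mathbf g}w(\mathbf g)^2\le v^{k+1}J\lambda^k. \tag{16}$$

Also $E(\hat v-v)^2\le Cv^2/J$. Outside an event of probability $Ck^2/J$ we have $\hat v\ge\{1-1/(k+2)\}v$, and then $\hat v^{k+1}\ge v^{k+1}/e$. Rejection at this $h$ thus has probability at most $Ck^2/J+e\lambda^{-2}$. The value of $J$ at least doubles when $h$ is halved. Summing over $h$ gives $C/\log J_0$. ∎

### B.3 Proof of Theorem 2

Let $h$ be the smallest power of 2 with $h\ge3\tau$. Then $J$ is of order $N$, and eventually $J\ge J_0$. Rescale time by $h$ and space by $\sqrt h$, so that $\delta\le1$. We have
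$$Y_j=\int\chi(s-j)\{\sqrt\rho\,dZ_s+\sqrt{1-\rho}\,dR_s\}+\omega h^{-1/2}(\bar\eta_{j+1}-\bar\eta_j),$$
where $\chi(s)=h^{-1}\sum_{i=1}^hI(i/h<s\le1+i/h)$. This $\chi$ is a probability density on $[0,2]$ with $\sum_j\chi(s-j)=1$. Under $H_0$,
$$\gamma_1=\frac{h^2-1-6\omega^2}{6h^2}\in[0,1/6],\qquad \gamma_0=1-2\gamma_1 .$$
Thus $v=1$, and the null covariance matrix of $(Y_j)$ is at least $I/3$.

Write $\Xi$ for any quantity bounded by $(C\lambda)^{Ck}$. Since $k\log\lambda=o(\lambda^{3/4})$, we have $\Xi A^{-\epsilon}\to0$ for every $\epsilon>0$.

Let $L_t=\int_0^tb(Z_s)\,ds$ be the cumulated regulation. By (6), (8), (13) and Lemma 1(a),
$$E\{b(Z_s)b(Z_{s+g})\}=\langle\varphi_s,P_gb\rangle_b\le C(sg)^{-1/2}.$$
Therefore
$$E(L_{t+x}-L_t)^2\le C\sqrt x\int_t^{t+x}s^{-1/2}ds. \tag{17}$$
Each $Y_j$ differs from its null version by at most $L_{j+2}-L_j$. The squares of these differences have total mean $O(\sqrt J)$, so $\hat v\to1$ in probability.

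Write $T_h=\sum_{i=0}^{A-2}S_i$, where $S_i$ collects the terms with $i\ell\le j<(i+1)\ell$. Then $S_i$ is a function of $Z_{i\ell}$ and the shocks in $(i\ell,(i+2)\ell]$. We show that $T_h$ is nearly proportional to $L_{J'}$, where $J'=(A-1)\ell$.

#### Step 1: Second moments under the alternative

Apply Lemma 2 to the $Y_j$ in the window of $S_i$. Each $\chi(\cdot-j)$ is bounded by 1 and supported on two unit blocks. By (14), the component of order $q$ therefore has second moment at most $12^q\mathcal E_1(f_q)$.

For $i\ge1$, restart time at $i\ell$. By (13), Lemma 3(b) applies with $t_*=i\ell$ and horizon $2\ell$. For $i=0$ use Lemma 3(a). In both cases the second moment is at most $(C\lambda)^q/(1+i)$.

The polynomial $S_i^2$ has degree $2k+2$. As in (16), $E_0S_i^2\le\ell\lambda^k$, and hence $(E_0S_i^4)^{1/2}\le3^{k+1}\ell\lambda^k$. Lemma 2 and the Cauchy–Schwarz inequality give
$$E_1S_i^2\le\ell\lambda^k\{1+\Xi(1+i)^{-1/2}\},\qquad\sum_iE_1S_i^2\le\{1+o(1)\}J\lambda^k. \tag{18}$$

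#### Step 2: The conditional mean

Given the past at time $i\ell$, let $\Psi(Z_{i\ell})$ be the mean of $S_i$. The mean of $L_{(i+1)\ell}-L_{i\ell}$ is $\Psi_L(Z_{i\ell})$, where $\Psi_L=\int_0^\ell P_tb\,dt$.

The errors in different factors of a monomial are independent and centred, so they drop out of the mean. Let $x_0,\dots,x_k$ be independent with density $\chi$, and let $\bar E$ average over them. Put $s_i=g_i+x_i-x_{i-1}$ and $G=P_{s_1}DP_{s_2}\cdots DP_{s_k}b$. By Lemma 2,
$$\Psi=\rho^{(k+1)/2}\sum_{j=0}^{\ell-1}\sum_{\mathbf g}w(\mathbf g)\,\bar E(P_{j+x_0}DG).$$
Define
$$c_J=\rho^{(k+1)/2}\sum_{\mathbf g}w(\mathbf g)\,\bar E\{2\langle b,G\rangle\}.$$
Apply (12) with $e=2P_{s_1/2}b$ and $K_1=A/2$. The signs in (12) cancel those in $w$. Also $\sum_{\mathbf g\in\mathcal G}\prod g_i^{-1}=\{\lambda-O(\log A)\}^k$. Lemma 1(c) then yields
$$c_J=\rho^{(k+1)/2}\big[\{1+o(1)\}\lambda/\sqrt{2\pi}\big]^k. \tag{19}$$

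Let $\Delta=\Psi+c_J\Psi_L$, and put $\|f\|_{-1}=\sup\{\langle F,f\rangle:F\in\mathbb H,\ \|F'\|\le1\}$. We claim that
$$\|\Delta\|\le\Xi\,\ell^{3/4},\qquad\|\Delta\|_{-1}\le\Xi\,\ell^{5/4}. \tag{20}$$
Lemma 1(a) gives $\|P_tDG\|\le C^kt^{-1/4}\prod g_i^{-1/2}$ and $\|P_tb\|\le Ct^{-1/4}$. Summing over $j$ and $\mathbf g$ proves the first bound.

For the second, (7) gives
$$\langle F,DG+2\langle b,G\rangle b\rangle=-\langle F',G\rangle-\{\langle F,G\rangle_b-2\langle F,1\rangle_b\langle1,G\rangle_b\}.$$
The term in braces is half the covariance of $F$ and $G$ under the density $2bm$. By (10) its modulus is at most $2\delta\|F'\|\|G'\|$. Hence
$$\|DG+2\langle b,G\rangle b\|_{-1}\le\|G\|+2\delta\|G'\|\le C^k\ell^{1/4}\prod g_i^{-1/2}.$$
By (8) and the spectral theorem, $|\langle P_tF-F,1\rangle_b|\le[P_tF-F]\le t^{1/4}\|F'\|$. Thus $\|P_tb-b\|_{-1}\le t^{1/4}$. Since $P_t$ contracts $\|\cdot\|_{-1}$, we obtain
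$$\|\Psi+c_J\ell b\|_{-1}\le\Xi\,\ell^{5/4},\qquad \|\Psi_L-\ell b\|_{-1}\le\ell^{5/4}.$$
This proves (20).

#### Step 3: Expansion of the statistic

We use the variance bound of Kipnis and Varadhan (1986), in the following elementary form. Let $E_m$ denote integration with $Z_0$ distributed according to the invariant measure $m\,dx$. Since $(1-e^{-x})^{-1}\le1+1/x$,
$$E_m\Big\{\sum_{i=0}^{q-1}\Delta(Z_{i\ell})\Big\}^2\le2q\langle\Delta,(I-P_\ell)^{-1}\Delta\rangle\le2q\big(\|\Delta\|^2+2\ell^{-1}\|\Delta\|_{-1}^2\big)\le\Xi\,q\,\ell^{3/2}.$$
The Markov property, Cauchy–Schwarz and (13) now give, for $1\le q\le q'<2q$,
$$E\Big|\sum_{i=q}^{q'}\Delta(Z_{i\ell})\Big|\le\|\varphi_{q\ell}\|\,(\Xi\,q\,\ell^{3/2})^{1/2}\le\Xi\,q^{1/4}\ell^{1/2}.$$
Summing over dyadic $q\le A$ shows that $E|\sum_{i\ge1}\Delta(Z_{i\ell})|\le\Xi A^{-1/4}\sqrt J=o(\sqrt J)$.

With sums over $1\le i\le A-2$, decompose
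$$\begin{aligned}T_h+c_JL_{J'}={}&(S_0+c_JL_\ell)+\sum_i\{S_i-\Psi(Z_{i\ell})\}\\&+c_J\sum_i\{L_{(i+1)\ell}-L_{i\ell}-\Psi_L(Z_{i\ell})\}+\sum_i\Delta(Z_{i\ell}).\end{aligned}$$
By (17) and (18), the first term is $O_p(\Xi\sqrt\ell)=o_p(\sqrt J)$. In the second term, summands at distance two or more are orthogonal, so (18) makes it $O_p(\sqrt{J\lambda^k})$. The third term is a martingale, of order $\Xi(J\ell)^{1/4}=o(\sqrt J)$ by (17). Using (19),
$$\frac{T_h}{\sqrt{J\lambda^k}}=-\sqrt\rho\,\Big[\{1+o(1)\}\frac{\rho\lambda}{2\pi}\Big]^{k/2}\frac{L_{J'}}{\sqrt J}+O_p(1). \tag{21}$$

#### Step 4: Completion of the proof

We have $c>1$, $\hat v\to1$, $k\ge\sqrt\lambda$ and eventually $\rho\ge1/\lambda$. Hence the coefficient in (21), divided by $1+\lambda\hat v^{(k+1)/2}$, diverges in probability. For fixed $\epsilon>0$, the test therefore rejects on $\{L_{J'}\ge\epsilon\sqrt J\}$, except with probability $o(1)$. This event is contained in $\mathcal C_n$.

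For fixed $x\in(0,1)$ we have $\Pr(Z_{xJ}<0)\le\|\varphi_{xJ}\|\sqrt\delta\to0$. Off this event, $L_{J'}\ge L_{xJ}\ge-Z_0-W_{xJ}$ for large $n$. Also $Z_0/\sqrt J\to a$ in the present units. Taking finer and finer finite grids of $x$ gives
$$\liminf\Pr(L_{J'}\ge\epsilon\sqrt J)\ge2\Phi(-a-\epsilon).$$
Since $\Pr(\mathcal C_n)\to2\Phi(-a)$, letting $\epsilon\to0$ proves the first assertion. For the second, let $J_0\to\infty$ with $J_0=o(N)$, and use Theorem 1 together with $\|\mathrm P_1-\mathrm P_0\|_{TV}\le\Pr(\mathcal C_n)$. ∎

### B.4 Proof of Theorem 3

Here $\rho\to0$. Let $V=\sqrt\rho\,W+\sqrt{1-\rho}\,R$, a standard Brownian motion. The norm $\|\cdot\|_2$ is taken under $H_0$.

#### Step 1: Smoothing the initial state

If $\zeta=0$, skip this step. If $\zeta>0$, then $z^2/\tau\to\infty$. Fix $\epsilon_0>0$ so small that $n_0=\lfloor\epsilon_0z^2\rfloor\le n/2$ for large $n$.

Switch the drift off until time $n_0$. This changes $\mathrm P_1$ by at most $2\Phi(-\epsilon_0^{-1/2})$ in total variation. Given $V$ and $\eta$ up to time $n_0$, the state $Z_{n_0}$ then has law $N(z+\sqrt\rho\,V_{n_0},(1-\rho)n_0)$. This is within $o_p(1)$ of $N(z,\epsilon_0z^2)$.

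Choose a smooth density $\psi$, compactly supported in $(0,\infty)$, within $2\Phi(-\epsilon_0^{-1/2})$ of $N(1,\epsilon_0)$. Let $\tilde{\mathrm P}_1$ be the law obtained when the increments of $Z$ after $n_0$ are generated from an independent initial state with density $z^{-1}\psi(\cdot/z)$. Then
$$\limsup\|\mathrm P_1-\tilde{\mathrm P}_1\|_{TV}\le4\Phi(-\epsilon_0^{-1/2}).$$
Total variation is half the $L^1$ distance between likelihood ratios, and $\epsilon_0$ is arbitrarily small. It suffices to prove the limit for $\tilde{\mathrm P}_1$.

Its likelihood ratio is $E_0(\Lambda\mid X)$, where $\Lambda$ is the likelihood ratio of $(X_t-V_{n_0})_{n_0<t\le n}$. These variables follow model (3) with time origin $n_0$, which we now call 0. By (6) and (13), $[\varphi_t]^2\le\min([\varphi_0]^2,2/t)\le C_0/(t+z^2)$. Hence Lemma 3(b) applies with $t_*=z^2$.

When $\zeta=0$, we let $\Lambda=d\mathrm P_1/d\mathrm P_0$ and use Lemma 3(a). Constants below may depend on $\psi$.

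#### Step 2: The chaos expansion

Let $U$ be the vector of first differences of this series, whose initial value is 0. Then $\chi_t=I_{(t-1,t]}$. The covariance $\Sigma$ is a leading corner of $I+\omega^2\mathsf L$, where $\mathsf L$ is the semi-infinite tridiagonal matrix with diagonal $(1,2,2,\dots)$ and off-diagonal entries $-1$. The inverse of $I+\omega^2\mathsf L$ is the symmetric stochastic matrix
$$\mathsf K_{st}=\frac{1-\theta}{1+\theta}\big(\theta^{|s-t|}+\theta^{s+t-1}\big).$$
Expanding in powers of the off-diagonal part shows that $0\le\Sigma^{-1}\le\mathsf K$ entrywise.

Choose $\epsilon\le1/2$ with $e^{4\epsilon}(1+\epsilon)c<1$. Let $h=\lceil\epsilon/(1-\theta)\rceil$, so that $\epsilon\tau\le\tau_h\le2\tau$. Let $\Pi$ average over consecutive blocks of $h$ indices.

If $h\ge2$, then $\theta>1/2$, and $\mathsf K$ varies on a product of two blocks by a factor at most $\theta^{-2(h-1)}\le e^{4\epsilon}$. Thus $\mathsf K\le e^{4\epsilon}\Pi\mathsf K\Pi$ entrywise, and this is trivial for $h=1$. Since $\mathsf K$ has norm at most 1, (14) gives, for every kernel $f$,
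$$\|\Lambda_k[f]\|_2^2\le(\rho e^{4\epsilon})^k\,\mathcal E_h(f). \tag{22}$$

By Lemma 3 there is $c_1<1$ such that $\|\Lambda_k[f_k]\|_2^2\le Cc_1^k$ for all $k$ and all large $n$. So $1+\sum_k\Lambda_k[f_k]$ converges in $L^2$. By Lemma 2, it is the density of a signed measure having the same moments as the alternative law of $U$. By Cauchy–Schwarz these moments grow at a Gaussian rate, so they determine the characteristic function. Therefore
$$\Lambda=1+\sum_{k\ge1}\Lambda_k[f_k].$$

If $\zeta=1$, then $\rho\log(1+n/z^2)\to0$, and Lemma 3(b) gives $\Lambda\to1$ in $L^2$. The same conclusion follows from Lemma 3 if $c=0$. From now on $\zeta<1$ and $c>0$.

#### Step 3: Approximation of the kernels

Fix a large integer $M$, and let $\mathcal R_j=(\tau N^{(j-1)/M},\tau N^{j/M})$ for $1\le j\le M$. Shrink $\mathcal R_j$ by a factor $\log N$ at each end. Take a cutoff with values in $[0,1]$ that is supported in the shrunken interval, equals 1 except within a factor 2 of its ends, and has bounded derivatives as a function of $\log g$. Let $\psi_j(g)$ be $(2\pi g)^{-1/2}$ times this cutoff. Then $\rho\int\psi_j^2\to c/M$.

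Call a word $(j_1,\dots,j_l)$ with $l\le M$ a *piece* if neighbouring letters differ and $j_1$ is strictly the largest letter. Call a word *admissible* if it is a concatenation of pieces whose leading letters increase strictly and exceed $\zeta M+1$. There are finitely many admissible words, and each splits into pieces in only one way. Put
$$\varepsilon(\mathbf j)=\prod_i\operatorname{sign}(j_{i+1}-j_i),\qquad \tilde f_k=\sum_{\mathbf j}\varepsilon(\mathbf j)\prod_{i=1}^k\psi_{j_i}(g_i),$$
where the sum is over admissible words of length $k$.

Fix $k\le M$. Where all the cutoffs of an admissible word equal 1, we have $g_1/z^2\to\infty$ if $z>0$. There (12), (13) and Lemma 1(c) give $f_k=\{1+o(1)\}\tilde f_k$ uniformly. The rest of $\tilde f_k$ has squared $L^2$ norm $o(\log^kN)$, and $\mathcal E_h$ is bounded by the squared $L^2$ norm.

Every word of $k$ distinct letters with $j_1>\zeta M+1$ is admissible. At every remaining point, therefore, one of three things happens. Lemma 3(c) bounds the contribution of each to $\rho^k\mathcal E_h(f_k)$.

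- Some gap lies where no cutoff equals 1. This set consists of $M+1$ intervals and has logarithmic measure $o(\log N)$ in $[\tau_h,n]$. The contribution is $o(1)$.
- Two gaps lie in the same $\mathcal R_j$. The contribution is at most $C_kM\cdot M^{-2}+o(1)$.
- The first gap satisfies $g_1\le\tau N^{\zeta+1/M}$. The contribution is at most $C_k/M+o(1)$.

By (22),
$$\limsup_n\|\Lambda_k[f_k]-\Lambda_k[\tilde f_k]\|_2^2\le C_k/M. \tag{23}$$

For a word $\mathbf j$ of length $k$, let
$$\Theta_{\mathbf j}=\rho^{k/2}\int_{t_1<\dots<t_k}\prod_i\psi_{j_i}(g_i)\,dV_{t_i},\qquad \Lambda^M=1+\sum_{\mathbf j\text{ admissible}}\varepsilon(\mathbf j)\Theta_{\mathbf j}.$$
Distinct $\Theta_{\mathbf j}$ are orthogonal, and $\|\Theta_{\mathbf j}\|_2^2\to(c/M)^k$. The part of $\Lambda^M$ of order $k$ thus has second moment at most $c^k+o(1)$. By the definition of $\Lambda_k$, its conditional expectation given $U$ is $\Lambda_k[\tilde f_k]$.

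Conditioning loses nothing in the limit. To see this, replace the integral in $\Theta_{\mathbf j}$ by a sum over integer times, with $U_t=V_t-V_{t-1}+\omega(\eta_t-\eta_{t-1})$ in place of $dV_t$. Sum the $\eta$ terms by parts. Each derivative of the kernel gains a factor $O\{(\tau\log N)^{-1}\}$, while $1+\omega\le2\tau$. The replacement therefore changes $\Theta_{\mathbf j}$ by $o(1)$ in $L^2$.

The resulting polynomial involves only the $U_t$ with $t\ge2$, which are differences of the original data. Combining this with (23) and the geometric tail bounds,
$$\lim_{M\to\infty}\limsup_n\|E_0(\Lambda\mid X)-\Lambda^M\|_2=0. \tag{24}$$

#### Step 4: The log-normal limit

For large $n$, a piece led by $j$ involves $dV$ only on $\mathcal R_j$. Pieces with different leading letters are therefore independent.

Consider an admissible word. The product of $\Theta$ over its pieces is the iterated integral obtained from $\Theta_{\mathbf j}$ by replacing $\psi_{j_i}(g_i)$ with $\psi_{j_i}(t_i)$ at each leading letter. At those letters $t_i/g_i\to1$ uniformly, so the replacement costs $o(1)$ in $L^2$. The sign $\varepsilon(\mathbf j)$ also factorizes, because the sign at each junction is positive. Hence
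$$\Lambda^M-\prod_{\zeta M+1<j\le M}(1+\Upsilon_j)\to0\quad\text{in }L^2,$$
where $\Upsilon_j$ is the sum of $\varepsilon(\mathbf j)\Theta_{\mathbf j}$ over pieces led by $j$.

Split $\Upsilon_j$ according to the interval $[2^q,2^{q+1})$ that contains $t_1$. All times in such a term lie in $[2^q,2^{q+2})$, so the terms are 1-dependent. There are $O(\log N)$ of them. Each is centred, has variance $O(1/\log N)$, and has fourth moment $O(1/\log^2N)$ because its degree is at most $M$. The Lyapunov central limit theorem for 1-dependent arrays (Orey, 1958) shows that the $\Upsilon_j$ converge to independent $N(0,s_j^2)$ variables, where
$$s_j^2=\frac cM\Big\{1+\sum_{l=1}^{M-1}\Big(\frac cM\Big)^l(j-1)(j-2)^{l-1}\Big\}.$$
As $M\to\infty$, $\max_js_j\to0$ and
$$\sum_js_j^2\to\int_\zeta^1\frac{c\,dx}{1-cx}=\mathcal I .$$
A second-order expansion of the logarithm shows that the limiting product converges in law to $\exp\{N(-\mathcal I/2,\mathcal I)\}$. With (24), this proves the limit theorem. The power formula follows from the Neyman–Pearson lemma and Le Cam's third lemma. ∎

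### B.5 Proof of Corollary 1

(i) If $\zeta<1$ then $a=0$, so Theorems 2 and 3 settle the cases $c\ne1$. Let $c=1$ and $0<c'<1$. Take an independent null sample $X^0$, and form $\sqrt{c'}X+\sqrt{1-c'}X^0$. This preserves the null law, and replaces $\rho$ by $c'\rho$ under the alternative. It cannot increase total variation. Theorem 3 gives
$$\liminf\|\mathrm P_1-\mathrm P_0\|_{TV}\ge2\Phi\Big\{\tfrac12\Big(\log\frac{1-\zeta c'}{1-c'}\Big)^{1/2}\Big\}-1,$$
which tends to 1 as $c'\to1$.

(ii) If $N\to\infty$, Theorem 2 applies with $c=\infty$. Otherwise, either $n/\delta^2$ or $n(1-\theta)$ is bounded along a subsequence. We show that the Kullback–Leibler divergence $\mathrm{KL}(\mathrm P_1,\mathrm P_0)$ is bounded there, which rules out a consistent test.

By (6), (9), (11) and (13),
$$Eb(Z_t)^2\le\|b\varphi_t\|\,\|b\|\le C(\delta^{-1/2}t^{-3/4}+\delta^{-1}t^{-1/2}).$$
Girsanov's theorem then gives $\mathrm{KL}\le C\{(n/\delta^2)^{1/4}+(n/\delta^2)^{1/2}\}$, which settles the first case. In the second case $n/\omega$ is bounded. Conditioning on $W$ and $R$ and using (17),
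$$\mathrm{KL}\le\sum_{t\le n}\frac{EL_t^2}{2\omega^2}\le\frac{Cn^2}{\omega^2}.\qquad∎$$

## References

Bec, F., Ben Salem, M. and Carrasco, M. (2004). Tests for unit-root versus threshold specification with an application to the purchasing power parity relationship. *J. Bus. Econom. Statist.* 22.

Berger, Q., Caravenna, F. and Turchi, N. (2025). Strong disorder for Stochastic Heat Flow and 2D directed polymers. arXiv:2508.02478.

Berger, Q. and Lacoin, H. (2018). Pinning on a defect line: characterization of marginal disorder relevance and sharp asymptotics for the critical point shift. *J. Inst. Math. Jussieu* 17.

Brutsche, J. and Rohde, A. (2022). Sharp adaptive and pathwise stable similarity testing for scalar ergodic diffusions. arXiv:2203.13776.

Caner, M. and Hansen, B. E. (2001). Threshold autoregression with a unit root. *Econometrica* 69.

Caravenna, F., Sun, R. and Zygouras, N. (2017). Universality in marginally relevant disordered systems. *Ann. Appl. Probab.* 27.

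Chan, K.-S., Giannerini, S., Goracci, G. and Tong, H. (2020). Testing for threshold regulation in presence of measurement error with an application to the PPP hypothesis. arXiv:2002.09968.

Elliott, G., Rothenberg, T. J. and Stock, J. H. (1996). Efficient tests for an autoregressive unit root. *Econometrica* 64.

Enders, W. and Granger, C. W. J. (1998). Unit-root tests and asymmetric adjustment with an example using the term structure of interest rates. *J. Bus. Econom. Statist.* 16.

Engel, C. (2000). Long-run PPP may not hold after all. *J. Int. Econ.* 51.

Gao, J., King, M., Lu, Z. and Tjøstheim, D. (2009). Specification testing in nonlinear and nonstationary time series autoregression. *Ann. Statist.* 37.

Giacomin, G., Lacoin, H. and Toninelli, F. L. (2010). Marginal relevance of disorder for pinning models. *Comm. Pure Appl. Math.* 63.

Jacod, J., Li, Y., Mykland, P. A., Podolskij, M. and Vetter, M. (2009). Microstructure noise in the continuous case: the pre-averaging approach. *Stochastic Process. Appl.* 119.

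Janson, S. (1997). *Gaussian Hilbert Spaces.* Cambridge University Press.

Jansson, M. (2008). Semiparametric power envelopes for tests of the unit root hypothesis. *Econometrica* 76.

Kipnis, C. and Varadhan, S. R. S. (1986). Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. *Comm. Math. Phys.* 104.

Orey, S. (1958). A central limit theorem for m-dependent random variables. *Duke Math. J.* 25.

Su, F. and Chan, K.-S. (2015). Quasi-likelihood estimation of a threshold diffusion process. *J. Econometrics* 189.

Van Werde, A. and Sanders, J. (2024). Recovering semipermeable barriers from reflected Brownian motion. arXiv:2412.14740.

Wardak, A. and Karmakar, S. (2026). A characterization of the M-tests under nearly integrated nearly white noise. arXiv:2609.30504.
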